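# On the Slack in the Spectral Radius Condition for Network Models with Many Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-elasticity network model with $N$ agents and $H$ interactions has at most one equilibrium, up to scale, when its matrix of absolute elasticities has spectral radius at most one. We ask how large this radius can be while uniqueness still holds for all positive kernels on $N$ agents. The threshold of one is tight for every elasticity matrix if and only if $N\ge 2H$. As $H\to\infty$ with $2H^{59/60}\le N\le 2H$, we determine the largest admissible radius up to a factor $1+o(1)$. It is an explicit function of $H/N$, which equals $8/5$ at $N=H$ and grows like $\sqrt{\pi H/N}$. Elasticities with random signs attain it asymptotically. For all $5\le N\le 2H$, the largest admissible radius is of order $\sqrt{H/N}$.

## 1 Introduction

Models with several sectors, worker types or activities can have as many kinds of interaction as they have agents. When some interactions are complements and others are substitutes, a uniqueness test that replaces each elasticity by its absolute value discards information. This paper measures how much that information can be worth.

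We study the system

$$x_{ih}=\sum_{j=1}^N K_{ijh}\prod_{k=1}^H x_{jk}^{\alpha_{hk}},\qquad i\le N,\ h\le H, \tag{1}$$

with $N\ge2$, positive kernels $K_{ijh}$, positive unknowns $x_{ih}$ and a real elasticity matrix $\alpha$. Call $\alpha$ *$N$-determinate* if, for every positive $K$, any two solutions agree up to a rescaling of each column $x_{\cdot h}$.

Write $|\alpha|$ for the entrywise absolute value and $\rho$ for the spectral radius. Allen, Arkolakis and Li (2020, Theorem 1) prove that $\rho(|\alpha|)\le1$ implies determinacy, and that the converse holds when $N\ge 2H+1$. For smaller $N$, the room for improving their condition is

$$R(N,H)=\sup\{\rho(|\alpha|):\ \alpha\in\mathbb R^{H\times H}\text{ is }N\text{-determinate}\}.$$

No uniqueness theorem that holds for all positive kernels can reach past $R(N,H)$.

Our main result is an asymptotic formula for $R$ when $2H^{59/60}\le N\le 2H$. This range includes every fixed ratio $N/H\in(0,2]$. For example, with $N=H$ large, most sign patterns of equal-sized elasticities keep uniqueness until the radius is nearly $8/5$. No elasticity matrix keeps it appreciably further.

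The reason is a counting constraint. To sustain two equilibria, each interaction needs one agent who pushes it up and one who pushes it down. These $2H$ roles are shared among $N$ agents. An agent with several roles must compromise between them, and in the worst case can do no better than a majority vote. The main work is to show that the value of the majority vote can be secured for *every* elasticity matrix.

The closest earlier results concern two agents. There our criterion reduces to the sign-real spectral radius of Rump (1997). Rump's example, together with Zhang's (2026) proof of Rump's "100 Euro" conjecture from the plank theorem of Ball (1991), gives $H-1\le R(2,H)\le H$. Applying Ball's theorem to groups of interactions gives $R(N,H)\le\lceil H/\lfloor N/2\rfloor\rceil$. We replace this linear bound by a square root for $N\ge5$, and find the exact constant in the range above.

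Other refinements use different information. Cao and Wang (2026) exploit bounds on the dispersion of a given kernel. Bifulco et al. (2022) impose monotonicity, and Kucheryavyy, Lyn and Rodríguez-Clare (2021) analyze a two-region model. Gautier, Tudisco and Hein (2019) give a spectral radius theorem for general order-preserving multi-homogeneous maps.

Several of our tools are borrowed. Measuring log-ratios by their oscillation goes back to Birkhoff (1957). The majority calculation is familiar from the Gale–Berlekamp game (Brown and Spencer, 1971) and from random access codes (Ambainis et al., 2008). Lemma 2 maximizes a product, as in Ortega-Moreno (2021), and averages second-order conditions on spheres, as in Mei et al. (2017).

Section 2 states the results, Section 3 gives two applications, and Section 4 concludes. Proofs are in the Appendix.

## 2 Main Results

We first remove the kernels from the problem. For a configuration $u=(u_1,\dots,u_N)$ of points of $\mathbb R^H$, put $\alpha u=(\alpha u_1,\dots,\alpha u_N)$ and $\operatorname{osc}_h(u)=\max_i u_{ih}-\min_i u_{ih}$. Define

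$$\rho_N(\alpha)=\max\{r\ge0:\ \operatorname{osc}(\alpha u)\ge r\operatorname{osc}(u)\text{ for some }u\text{ with }\operatorname{osc}(u)\ne0\}.$$

Vector inequalities are entrywise. Since $\operatorname{osc}(\alpha u)\le|\alpha|\operatorname{osc}(u)$, the Collatz–Wielandt formula gives $\rho_N(\alpha)\le\rho(|\alpha|)$. The maximum is attained, by compactness after normalizing $u$. Also $\rho_N(t\alpha)=t\rho_N(\alpha)$ for $t>0$.

**Lemma 1.**

*(a) If $\rho_N(\alpha)\le1$, then $\alpha$ is $N$-determinate. The converse holds if $I-\alpha$ is invertible.*

*(b) Let $z\in\mathbb R^H_+$ be nonzero, and let $u$ satisfy $|u_{ih}|\le z_h$ for all $i,h$. Suppose that*

$$\min_i(\alpha u_i)_h<-z_h\quad\text{and}\quad\max_i(\alpha u_i)_h>z_h\qquad\text{whenever }z_h>0.$$

*If $z$ is strictly positive or $\sum_i u_i=0$, then $\alpha$ is not $N$-determinate.*

*Proof.* See Appendix A.1. □

### 2.1 Main Theorem

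The *signed rows* of $\alpha$ are the $2H$ vectors $\pm\alpha_{h\cdot}$. Two of them *conflict* if they have strictly opposite signs in some column. Let $\chi(\alpha)$ be the chromatic number of this conflict graph.

Let $s_n$ be the mean absolute value of a sum of $n$ independent uniform signs. Let $s:[0,\infty)\to[0,\infty)$ interpolate linearly between $s(0)=0$ and the values $s(n)=s_n$ at odd $n$. Put

$$\Phi(m)=\frac{m}{s(m)}.$$

Then $\Phi(m)=4m/(m+3)$ on $[1,3]$, $\Phi(5)=8/3$, and $\Phi(m)\sim\sqrt{\pi m/2}$ as $m\to\infty$.

**Theorem 1.**

*(i) $R(N,H)=1$ if $N\ge2H$, and $R(N,H)>1$ otherwise. Moreover, if $|\alpha|$ is irreducible and nonzero, then $\rho_N(\alpha)=\rho(|\alpha|)$ if and only if $N\ge\chi(\alpha)$.*

*(ii) As $H\to\infty$, uniformly over $2H^{59/60}\le N\le2H$,*

$$R(N,H)=(1+o(1))\,\Phi(2H/N).$$

*In this range, a matrix of independent uniform signs satisfies $\rho_N(\alpha)\le(1+o(1))H/\Phi(2H/N)$ with probability tending to one. Its multiples therefore attain the bound asymptotically.*

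*(iii) For all $5\le N\le2H$,*

$$\sqrt{H/N}\le R(N,H)\le46\sqrt{H/N}.$$

*Proof.* See Appendix A.2. □

In part (i), the sufficiency of $2H$ agents is a small modification of the construction of Allen, Arkolakis and Li. What is new is that no smaller number works, and that the number needed for a given irreducible matrix is a chromatic number.

Part (ii) is the central result. It gives the following limits.

| $N/H$ | $2$ | $3/2$ | $1$ | $2/3$ | $2/5$ |
|---|---|---|---|---|---|
| $\lim R(N,H)$ | $1$ | $16/13$ | $8/5$ | $2$ | $8/3$ |

Part (iii) gives up the exact constant in return for a bound that holds at finite sizes.

### 2.2 Remarks

**Remark 1. (Existence)** Determinacy is not vacuous in our examples. If each column of the right side of (1) is normalized to sum to one, its entries are at least $\min K/(N\max K)$. Brouwer's theorem then gives a solution up to one scalar per column. When $I-\alpha$ is invertible, exactly one rescaling of the columns removes these scalars. Our examples are multiples $t\alpha$ of a fixed matrix, and $I-t\alpha$ is invertible for all but finitely many $t$. For those $t$, determinacy means exactly one solution for every $K$.

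**Remark 2. (A checkable condition)** The proof of part (iii) shows that

$$\rho_N(\alpha)\le\sqrt{N/2}\,\|\alpha\|_2, \tag{2}$$

where $\|\cdot\|_2$ is the operator norm. Thus $\|\alpha\|_2\le\sqrt{2/N}$ suffices for determinacy.

**Remark 3. (Signs are essential)** If $\alpha\ge0$ has Perron vector $v$, the configuration $\pm v$ gives $\rho_2(\alpha)=\rho(\alpha)$. Knowing $N$ is therefore of no help if only bounds on the absolute elasticities are known.

## 3 Applications

### 3.1 Spatial Networks

Allen, Arkolakis and Li (2020, Online Appendix B.2.1) reduce a version of the urban model of Ahlfeldt et al. (2015) to (1) with $H=3$. Suppose the share parameters lie in $(0,1)$ and the commuting and agglomeration elasticities are positive. The rows of the elasticity matrix then have signs

$$(0,-,+),\qquad(-,0,0),\qquad(0,+,+),$$

and $|\alpha|$ is irreducible. The first and third rows and their negatives conflict pairwise. The second row conflicts only with its own negative. Hence $\chi=4$.

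With three city blocks, $\rho_3(\alpha)<\rho(|\alpha|)$, so Lemma 1 gives a strictly sharper test. With four blocks, rather than the seven of the original construction, the spectral radius condition is already necessary for determinacy. This last statement concerns unrestricted kernels. The urban model itself ties its kernels together.

### 3.2 Social Networks

Suppose $N$ agents undertake $H$ activities, and every cross-activity elasticity, own effects included, equals $\tau$ or $-\tau$. The spectral radius condition reads $\tau\le1/H$.

Let $N=H\to\infty$ and fix $\varepsilon>0$. By Theorem 1(ii), a fraction tending to one of all sign patterns are determinate at $\tau=(8/5-\varepsilon)/H$. None is determinate at $\tau=(8/5+\varepsilon)/H$.

For a finite example, take $N=8$, $H=256$ and a Hadamard sign pattern. Inequality (2) gives determinacy for $\tau\le1/32$, against $\tau\le 1/256$ from the spectral radius.

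## 4 Conclusion

For constant elasticities and unrestricted positive kernels, the spectral radius condition can be improved exactly when there are fewer than two agents per interaction. When $N$ is proportional to $H$, the largest possible improvement converges to $\Phi(2H/N)$.

We have not proved that the formula persists for $N<2H^{59/60}$, where part (iii) gives only the order of magnitude. Our upper bound in part (iii) also does not cover $N=3,4$.

## A Appendix

### A.1 Proof of Lemma 1

**Uniqueness.** Let $x,x'$ solve (1), and put $u=\ln x'-\ln x$. Then

$$e^{u_{ih}}=\sum_j p_{ijh}\,e^{(\alpha u_j)_h},\qquad p_{ijh}=\frac{K_{ijh}\prod_k x_{jk}^{\alpha_{hk}}}{x_{ih}}>0,\qquad\sum_j p_{ijh}=1.$$

If $\operatorname{osc}_h(u)>0$, the numbers $(\alpha u_j)_h$ are not all equal, and every $u_{ih}$ lies strictly between their extremes. Thus $\operatorname{osc}_h(\alpha u)>\operatorname{osc}_h(u)$ for each such $h$. If any such $h$ exists, then $\rho_N(\alpha)>1$.

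**Multiplicity.** Call $u$ *nested* if, for each $h$, one of the following holds:

- all $u_{ih}$ lie strictly between $\min_j(\alpha u_j)_h$ and $\max_j(\alpha u_j)_h$;
- all the numbers $u_{ih}$ and $(\alpha u_j)_h$ coincide.

In either case $e^{u_{ih}}$ is a convex combination of the $e^{(\alpha u_j)_h}$ with strictly positive weights. Take these weights as $K_{ijh}$. Then $x\equiv1$ and $x=e^u$ both solve (1). They differ by more than scale if $\operatorname{osc}(u)\neq0$.

In (b), $u$ is nested. This is immediate in coordinates with $z_h>0$. If $z_h=0$, then all $u_{ih}$ vanish and the $(\alpha u_j)_h$ sum to zero, so they either vanish or take both signs. Also $\operatorname{osc}(u)\ne0$, because $\operatorname{osc}(\alpha u)\ne0$.

For the converse in (a), take $u$ attaining $\rho_N(\alpha)>1$. For each $h$, either $\operatorname{osc}_h(\alpha u)>\operatorname{osc}_h(u)$ or both vanish. Choose $c_h$ so that the ranges of $u_{ih}+c_h$ and $(\alpha u_i)_h$ have the same midpoint. Adding $(I-\alpha)^{-1}c$ to every $u_i$ gives a nested configuration. □

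### A.2 Proof of Theorem 1

We use two conventions throughout.

*Centering.* Translating all the $u_i$ by one vector changes no oscillation. So when bounding $\rho_N$ from above, we write $d=\operatorname{osc}(u)$ and assume $|u_{ik}|\le d_k/2$.

*Normalization.* When constructing multiplicity, we write $\rho=\rho(|\alpha|)>0$ and take a nonzero $v\ge0$ with $|\alpha|v=\rho v$. On the support $\mathcal I$ of $v$, put

$$\tilde\alpha_{hk}=\frac{\alpha_{hk}v_k}{\rho v_h},\qquad P=|\tilde\alpha|.$$

Then $P$ is row-stochastic and $|\mathcal I|\le H$. Write $\circ$ for the entrywise product, and extend vectors on $\mathcal I$ by zero. For $\xi\in\mathbb R^{\mathcal I}$ and $h\in\mathcal I$,

$$(\alpha(v\circ\xi))_h=\rho v_h(\tilde\alpha\xi)_h.$$

Let $\sigma_{hk}$ be the sign of $\alpha_{hk}$, with the sign of $0$ taken to be $+1$. Unused agents are assigned $u_i=0$.

#### Part (i)

Since $\rho_N\le\rho(|\alpha|)$, Lemma 1(a) gives $R\ge1$. If $N\ge2H$ and $\rho>1$, apply Lemma 1(b) with $z=v$ and the points $\pm v\circ\sigma_{h\cdot}$. This gives $R=1$.

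Now let $|\alpha|$ be irreducible and nonzero, so that $v$ is strictly positive. Suppose $N\ge\chi(\alpha)$. Each color class of signed rows has a sign vector $\xi$ that agrees with all nonzero entries of its members. Assign $v\circ\xi$ to one agent. Then $|u_{ih}|\le v_h$, and $(\alpha u_i)_h$ takes both values $\pm\rho v_h$. Hence $\rho_N(\alpha)=\rho$. If $\rho>1$, Lemma 1(b) also gives multiplicity.

Conversely, suppose $\rho d\le\operatorname{osc}(\alpha u)\le|\alpha|d$ with $d\ne0$. Multiplying by a positive left Perron vector shows that both inequalities are equalities. Hence $d$ is a Perron vector, and is strictly positive. Each signed row $\pm\alpha_{h\cdot}$ must then attain its largest possible value $(|\alpha|d)_h/2$ at some $u_i$. This forces $u_{ik}=\pm\sigma_{hk}d_k/2$ whenever $\alpha_{hk}\ne0$. Conflicting signed rows cannot use the same agent, so $N\ge\chi(\alpha)$.

Finally, let $\alpha_{hk}=1$ for $k\ge h$ and $\alpha_{hk}=-1$ for $k<h$. Its signed rows are distinct sign vectors, so $\chi=2H$. For $N<2H$ we get $\rho_N(\alpha)<\rho(|\alpha|)$, and a suitable multiple of $\alpha$ shows that $R>1$.

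#### Part (ii): preliminaries

Put $m=2H/N$, so that $1\le m\le H^{1/60}$. For $j\ge1$,

$$s_{2j}=s_{2j-1},\qquad s_{2j+1}-s_{2j-1}=\binom{2j}{j}4^{-j}.$$

Hence $s$ is increasing and concave, and $s_n\le s(n)$ for all integers $n\ge0$. Also $\Phi(m)\ge1$ and $\Phi(m)=O(\sqrt m)$.

#### Part (ii): lower bound

Let $\alpha$ have independent uniform sign entries, so $\rho(|\alpha|)=H$. Put $b=1/\Phi(m)$. For a map $\phi$ from the signed rows $(e,h)\in\{\pm1\}\times\{1,\dots,H\}$ to the agents, define

$$V_k^\phi=\sum_{i=1}^N\Big|\sum_{(e,h):\,\phi(e,h)=i}e\,\alpha_{hk}\Big|\le2H.$$

If agent $i$ receives $n_i$ signed rows, its inner sum consists, after cancellations, of at most $n_i$ independent signs. By concavity,

$$\mathbb E V_k^\phi\le\sum_i s(n_i)\le Ns(m)=2Hb.$$

Changing one entry $\alpha_{hk}$ changes $V_k^\phi$ by at most $4$. McDiarmid's inequality therefore gives

$$\Pr\big(V_k^\phi>2Hb+H^{3/4}\big)\le e^{-\sqrt H/8}.$$

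Call a column *bad for $\phi$* if this event occurs. Columns are independent. With $n_0=\lceil H^{2/3}\rceil$, the probability that some $\phi$ has at least $n_0$ bad columns is at most

$$N^{2H}H^{n_0}e^{-n_0\sqrt H/8}\to0.$$

Suppose no $\phi$ has that many. Let $\operatorname{osc}(\alpha u)\ge rd$ with $r\ge Hb$, and scale $u$ so that $\sum_k d_k=1$. Then $d_h\le\operatorname{osc}_h(\alpha u)/r\le1/r$. Let $\phi(e,h)$ be an agent maximizing $e(\alpha u_i)_h$. Summing over $h$,

$$r\le\sum_{(e,h)}e\,(\alpha u_{\phi(e,h)})_h\le\frac12\sum_k d_kV_k^\phi\le Hb+\frac{H^{3/4}}2+\frac{H^{5/3}}r.$$

Since $r\ge Hb$ and $b^{-2}=O(H^{1/60})$, the right side is $(1+o(1))Hb$. Thus $\rho_N(\alpha)\le(1+o(1))Hb$. Rescaling $\alpha$ and applying Lemma 1(a) gives $R\ge(1-o(1))\Phi(m)$.

#### Part (ii): upper bound

We use the following case of Ball's plank theorem (Ball, 1991, Theorem 2).

> *For linear forms $f_1,\dots,f_n$ on $\mathbb R^{\mathcal I}$ and real numbers $c_1,\dots,c_n$, there is $\zeta\in[-1,1]^{\mathcal I}$ with $|f_j(\zeta)-c_j|\ge\|f_j\|_1/n$ for every $j$.*

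Fix $\varepsilon\in(0,1/4)$. Constants below may depend on $\varepsilon$, but not on $\alpha$, $N$ or $H$. Put $m'=(1+\varepsilon)m$, and now let $b=1/\Phi(m')$.

**Claim.** *For large $H$, there are a strictly positive $z\in\mathbb R^{\mathcal I}$ and at most $N/2$ vectors $\xi\in[-1,1]^{\mathcal I}$ such that every $h\in\mathcal I$ satisfies, for one of these vectors,*

$$\big|(\tilde\alpha(\xi\circ z))_h\big|\ge(1-3\varepsilon)\,b\,z_h. \tag{3}$$

Given the Claim, apply Lemma 1(b) to the points $\pm v\circ\xi\circ z$, with bounding vector $v\circ z$. It shows that $\alpha$ is not determinate when $(1-3\varepsilon)b\rho>1$. Since $s$ is increasing,

$$R\le\frac{\Phi(m')}{1-3\varepsilon}\le\frac{1+\varepsilon}{1-3\varepsilon}\,\Phi(m).$$

Letting $\varepsilon\to0$ proves part (ii).

To prove the Claim, we split the rows into groups and use one majority vector per group. An individual row may do badly under its vector, so we let $z_h$ follow what row $h$ actually receives. The fluctuations of $z$ then average out, except through large entries of $P$. Steps 1 and 2 deal with those entries.

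**Step 1: Separating the large entries.** Let $\eta=H^{-1/4}$. Call column $k$ *heavy* if $\sum_hP_{hk}>H^{1/4}$. There are at most $H^{3/4}$ heavy columns. Put

$$T_h=\{k:\ k\text{ is not heavy and }P_{hk}\ge\eta\}.$$

Write $P=Q+W$, where row $h$ of $Q$ is the restriction of row $h$ of $P$ to $T_h$. Put $w=W\mathbf 1=\mathbf 1-Q\mathbf 1$ and

$$G=\sum_{n\ge0}Q^n\operatorname{diag}(w).$$

The partial sums have row sums $\mathbf 1-Q^n\mathbf 1\le\mathbf 1$. So the series converges, $G\ge0$, $G\mathbf 1\le\mathbf 1$, and $G=\operatorname{diag}(w)+QG$.

Call an index $l$ *special* if $\sum_kG_{kl}>H^{1/8}$, or if $G_{kl}>H^{-1/8}$ for some heavy $k$. At most $2H^{7/8}$ indices are special. Outside the heavy columns, the entries of $W$ are below $\eta$. Hence, for every $h$ and every non-special $l$,

$$(WG)_{hl}\le\eta H^{1/8}+H^{-1/8}=2H^{-1/8}=:\delta. \tag{4}$$

**Step 2: Forming blocks.** Join distinct rows $h,h'$ by an edge if $\sum_{k\in T_{h'}}P_{hk}\ge\eta$, or if the same holds with $h$ and $h'$ exchanged.

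Each column lies in at most $H^{1/2}$ of the sets $T_{h'}$. So for fixed $h$, at most $H^{3/4}$ rows $h'$ satisfy $\sum_{k\in T_{h'}}P_{hk}\ge\eta$. Any $n$ rows thus span at most $nH^{3/4}$ edges. By Turán's theorem they contain an independent set of size at least $n/(3H^{3/4})$.

Let $a$ be the odd integer with $a\le m'<a+2$, and put $\ell=a(a+2)=O(m^2)$. From the non-special rows, repeatedly remove independent sets of size $\ell$, called *blocks*, until fewer than $3\ell H^{3/4}$ rows remain. Within a block the sets $T_h$ are pairwise disjoint, since a common element would create an edge.

Each special or remaining row forms a group by itself, which we call a *solo* group.

**Step 3: Random groups and majority vectors.** Write $m'=\lambda a+(1-\lambda)(a+2)$ and put $p=\lambda a/m'$. Then

$$\frac pa+\frac{1-p}{a+2}=\frac1{m'},\qquad p\,\frac{s_a}a+(1-p)\frac{s_{a+2}}{a+2}=b. \tag{5}$$

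Independently for each block, split it in a fixed way into groups of size $a$ with probability $p$, and into groups of size $a+2$ otherwise.

The number of these groups has mean at most $H/m'$ and variance at most $H$. With probability tending to one, the total number of groups, solo groups included, is therefore at most

$$H/m'+H^{2/3}+2H^{7/8}+3\ell H^{3/4}\le H/m=N/2.$$

The last inequality holds for large $H$ because $H/m-H/m'\ge\varepsilon H^{59/60}/2$.

Define the linear forms

$$f_h(\xi)=\sum_{k\notin T_h}\tilde\alpha_{hk}\xi_k,\qquad\|f_h\|_1=w_h.$$

Give the rows in blocks independent uniform signs $\theta_h$. For a group $g$ inside a block, define the majority vector

$$\bar\xi^g_k=\operatorname{sign}\sum_{h\in g}\theta_h\sigma_{hk}.$$

For fixed $k$, the summands are an odd number of independent uniform signs. Given the split, symmetry yields $\mathbb E[\theta_h\sigma_{hk}\bar\xi^g_k]=s_{|g|}/|g|$ for $h\in g$. Let $g(h)$ be the group containing $h$. By (5),

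$$\mathbb E\,|f_h(\bar\xi^{g(h)})|\ge\mathbb E\big[\theta_hf_h(\bar\xi^{g(h)})\big]=b\,w_h.$$

We perturb $\bar\xi^g$ so that no row with $w_h>0$ receives a value too close to zero. By Ball's theorem, there is $\zeta^g\in[-1,1]^{\mathcal I}$ such that $\xi^g=(1-\varepsilon b)\bar\xi^g+\varepsilon b\zeta^g$ satisfies $|f_h(\xi^g)|\ge\varepsilon bw_h/(a+2)$ for all $h\in g$. Choose $\zeta^g$ as a function of the random choices in the block of $g$ alone.

For a solo group $g=\{h\}$, put $\xi^g=\sigma_{h\cdot}$.

Let $Y_h=|f_h(\xi^{g(h)})|$. For solo rows, $Y_h=w_h$. For the others, the perturbation moves each coordinate by at most $2\varepsilon b$. Hence every row satisfies

$$\frac{\varepsilon b\,w_h}{a+2}\le Y_h\le w_h,\qquad\mathbb EY_h\ge(1-2\varepsilon)\,b\,w_h. \tag{6}$$

**Step 4: Choosing $z$.** Put $y_h=Y_h/\mathbb EY_h$, with $y_h=1$ if $w_h=0$. These variables have mean one, are independent across blocks, and equal one on solo rows. By (6), they lie between

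$$y_-=\frac{\varepsilon b}{a+2}\le1\qquad\text{and}\qquad y_+=\frac2b\ge1.$$

Define $z=\mathbf 1+G(y-\mathbf 1)$. Each $z_h$ is a convex combination of $1$ and the $y_l$, so $y_-\le z_h\le y_+$. The identity $G=\operatorname{diag}(w)+QG$ gives

$$z=Qz+w\circ y. \tag{7}$$

**Step 5: Averaging.** Put $t=\varepsilon by_-/3$. Then $t\ge cm^{-2}$ for a constant $c>0$, and $y_+=O(\sqrt m)$. For a row $h$ with group $g$,

$$f_h(\xi^g\circ z)-f_h(\xi^g)=\sum_lC_{hl}(y_l-1),\qquad C_{hl}=\sum_{k\notin T_h}\tilde\alpha_{hk}\xi^g_kG_{kl}.$$

Here $|C_{hl}|\le(WG)_{hl}$, and only indices $l$ in blocks contribute.

Condition on the random choices in the block of $h$, if it has one. This fixes the $C_{hl}$. By (4), that block contributes at most $\ell\delta y_+$, which is at most $t$ for large $H$.

The other blocks $\beta$ contribute independent terms of mean zero, bounded in absolute value by $c_\beta=y_+\sum_{l\in\beta}(WG)_{hl}$. We have $c_\beta\le\ell\delta y_+$ and $\sum_\beta c_\beta\le y_+$. By Hoeffding's inequality, their sum exceeds $t$ in absolute value with probability at most

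$$2\exp\Big(-\frac{t^2}{2\ell\delta y_+^2}\Big)\le2\exp\big(-c'H^{1/8}m^{-7}\big)\le2\exp\big(-c'H^{1/120}\big),$$

where $c'>0$ is a constant.

Take a union bound over $h$. For large $H$ we can then fix an outcome with at most $N/2$ groups in which

$$\big|f_h(\xi^{g(h)}\circ z)-f_h(\xi^{g(h)})\big|\le2t\qquad\text{for every }h. \tag{8}$$

**Step 6: Restoring the large entries.** For each group $g$ and each $h\in g$, overwrite the coordinates $k\in T_h$ of $\xi^g$ by $\sigma_{hk}\operatorname{sign}f_h(\xi^g)$, where the sign is computed before any overwriting. These sets are disjoint within $g$. Call the result $\hat\xi^g$.

In $(\tilde\alpha(\hat\xi^g\circ z))_h$, the columns of $T_h$ contribute $(Qz)_h$ times the sign of $f_h(\xi^g)$. Blocks are independent sets, so overwriting the other sets $T_{h'}$ changes this row by at most $2(a+1)\eta y_+$. That is at most $t$ for large $H$. Using (8), (6) and (7) in turn,

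$$\begin{aligned}\big|(\tilde\alpha(\hat\xi^g\circ z))_h\big|&\ge(Qz)_h+Y_h-3t\\&\ge(Qz)_h+(1-2\varepsilon)\,b\,w_hy_h-\varepsilon by_-\\&\ge(1-2\varepsilon)\,b\,z_h-\varepsilon b\,z_h.\end{aligned}$$

This is (3), so the Claim and part (ii) are proved.

#### Part (iii)

**Lower bound.** Suppose $\operatorname{osc}(\alpha u)\ge rd$ with $d\neq0$. For each $h$ we have $\operatorname{osc}_h(\alpha u)^2\le2\sum_i(\alpha u_i)_h^2$. Summing over $h$,

$$r^2\|d\|_2^2\le2\|\alpha\|_2^2\sum_i\|u_i\|_2^2\le\frac N2\|\alpha\|_2^2\,\|d\|_2^2.$$

This proves (2). Now take an $H\times H$ submatrix of a Sylvester–Hadamard matrix of order less than $2H$. It has $\rho(|\alpha|)=H$ and $\|\alpha\|_2\le\sqrt{2H}$. Thus $\rho_N(\alpha)\le\sqrt{NH}$, and $R\ge\sqrt{H/N}$.

**Upper bound.** We need one auxiliary fact.

**Lemma 2.** *If $f_1,\dots,f_n\in\mathbb R^{\mathcal I}$ have $\ell_1$ norm one, there are unit vectors $q_k\in\mathbb R^4$ with $|\sum_kf_{jk}q_k|\ge(12n)^{-1/2}$ for every $j$.*

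*Proof.* Identify $\mathbb R^4$ with the quaternions, and write $F_j=\sum_kf_{jk}q_k$. Choose unit vectors $q_k$ that maximize $\prod_j|F_j|$. The maximum is positive. Put

$$\mu_k=\sum_j\frac{f_{jk}\langle F_j,q_k\rangle}{|F_j|^2},\qquad\text{so that}\quad\sum_k\mu_k=n.$$

For $y\in\mathbb R^{\mathcal I}$ and $e\in\{\mathbf i,\mathbf j,\mathbf k\}$, move along the curves $q_k\exp(ty_ke)$. At $t=0$, the first derivative of $F_j$ is $D_j(y)e$, where $D_j(y)=\sum_kf_{jk}y_kq_k$. The second derivative is $-\sum_kf_{jk}y_k^2q_k$. The second-order condition for $\sum_j\ln|F_j|$ reads

$$\sum_j\left(\frac{|D_j(y)|^2}{|F_j|^2}-\frac{2\langle F_j,D_j(y)e\rangle^2}{|F_j|^4}\right)\le\sum_k\mu_ky_k^2.$$

The three vectors $D_j(y)e$ are orthogonal and have length $|D_j(y)|$. Summing over $e$ and using Bessel's inequality gives

$$\sum_j\frac{|D_j(y)|^2}{|F_j|^2}\le3\sum_k\mu_ky_k^2. \tag{9}$$

Fix $j$. For each $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, put $y^e_k=\operatorname{sign}(f_{jk})\langle q_k,e\rangle$. Then $\sum_e(y_k^e)^2=1$ and $\sum_e\langle D_j(y^e),e\rangle=\|f_j\|_1=1$. By Cauchy–Schwarz, $\sum_e|D_j(y^e)|^2\ge1/4$. Sum (9) over these four vectors and keep only the $j$th term on the left. This gives $1/(4|F_j|^2)\le3n$. □

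Split $\mathcal I$ as evenly as possible into at most $\lfloor N/5\rfloor$ groups. Since $\lfloor N/5\rfloor\ge N/9$ and $N\le2H$, each group can be taken to have at most $9H/N+1\le11H/N$ rows. Apply Lemma 2 to the rows of $\tilde\alpha$ in each group.

Let $e_1,\dots,e_5$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^4$. Its inradius is $1/4$. So for every $F\in\mathbb R^4$,

$$\max_l\langle F,e_l\rangle\ge|F|/4\qquad\text{and}\qquad\min_l\langle F,e_l\rangle\le-|F|/4.$$

Give each group five agents, with $u_{lk}=v_k\langle q_k,e_l\rangle$. These points sum to zero and satisfy $|u_{lk}|\le v_k$. For each row $h$ in the group, the values $(\alpha u_l)_h$ reach at least

$$\frac{\rho v_h}{4\sqrt{132H/N}}$$

in both directions. Since $4\sqrt{132}<46$, Lemma 1(b) with $z=v$ gives multiplicity whenever $\rho>46\sqrt{H/N}$. □
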